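\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\bs}{{\bf s}}

\begin{document}

\title{Nonlocal capacity is the threshold of one-way leakage\\
in device-independent randomness generation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Bell test certifies private randomness only if the flow of information between the
devices is limited. We determine how large this flow can be when it goes in one
direction. For any nonsignaling box with finitely many inputs and outcomes, the threshold
is the nonlocal capacity of Montina and Wolf, that is, the asymptotic communication cost
of a classical simulation. Suppose that Alice's device leaks through one use of a side
channel per round, that Bob's device can receive anything but emits nothing, and that the
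inputs are chosen freely and published afterwards. If the entanglement-assisted capacity
of the side channel is below the nonlocal capacity, a Bell test yields secret bits at a
positive rate against general quantum attacks. Conversely, a suitable side channel with
capacity equal to the nonlocal capacity makes all outcomes predictable. So does every
channel of larger capacity, if Alice's inputs are entered in a block. The threshold is
about $0.128$ bits per round for the maximal quantum violation of the CHSH inequality, and
it is exponential in $n$ for suitable measurements on $n$ ebits.
\end{abstract}

\maketitle

\section{Introduction}

If two devices violate a Bell inequality~\cite{bell} without communicating, their outcomes
cannot have been fixed in advance. This makes it possible to generate private randomness
with devices that are not trusted~\cite{colbeck,pironio}, even if an adversary is
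entangled with them~\cite{vv,ms-robust,eat}. Perfect isolation is an idealization, and a
device that leaks enough information can fake any correlation. Thus, it is natural to ask
for the largest leakage at which given correlations still certify randomness.

Several works give sufficient conditions. Weak cross-talk was considered in
Refs.~\cite{silman,fyrillas}, and leakage registers that are blank with high probability
in Ref.~\cite{tan}. The recent Refs.~\cite{zapatero,sengupta} study inputs that leak
through characterized noisy channels. Jain and Kundu~\cite{jain-kundu} bound only the
total number of leaked bits and allow them to travel in any direction. They prove the
security of protocols based on the magic square game, including the parallel protocol of
Ref.~\cite{jms}, for a sufficiently small leakage rate. In their approach the leakage is
deducted from the entropy that would be certified without it, so that the tolerated
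leakage cannot exceed the length of the output. To our knowledge, no exact threshold for
the leakage rate has been obtained against general quantum attacks.

A necessary condition comes from classical simulations. Montina and Wolf~\cite{mw} defined
the \emph{nonlocal capacity} of a nonsignaling box as the one-way communication per
instance that is required for simulating many instances in parallel, and they reduced its
computation to a convex problem. Devices that leak more than this amount can be classical
and deterministic. As pointed out in Ref.~\cite{mw}, the nonlocal capacity is an upper
limit on the usefulness of the correlations. It is much less clear that the limit can be
reached in a cryptographic task. Dishonest devices need not be classical. They can combine
the leakage with unlimited entanglement, treat all the rounds jointly, and leave to the
adversary a quantum system that she measures only after learning the inputs.

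In this paper, we prove that these possibilities do not lower the threshold. For every
finite box, when the leakage goes from Alice's device to the rest of the world and Bob's
device emits nothing, randomness can be generated at every leakage rate below the nonlocal
capacity. The bits are secret even if Alice's device is handed to the adversary at the
end. We also show that a small leakage from Bob's device is tolerated, but we do not
determine the threshold for general two-way leakage.

The proof turns a successful adversary into a single measurement on Bob's device that
answers all of Bob's questions at once. For one round without leakage, Miller and
Shi~\cite{ms-blind} obtained a local model in this way, by noting that a measurement that
can be predicted almost perfectly causes little disturbance. Here, a positive rate
requires that we exclude adversaries with an \emph{exponentially small} probability of
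success, and the disturbance need not be small. We start from a Cauchy-Schwarz argument of
the kind used for quantum rewinding~\cite{unruh,dfms}. The main new step shows that the
answers to a repeated interrogation can be required to pass further tests that depend on
the earlier questions. This allows us to assemble the answers into the hidden-variable
tables of Ref.~\cite{mw} with an arbitrarily small loss. After the proof, we discuss
leakage from Bob's device and prepare-and-measure devices, and we evaluate the threshold
in some examples.

\section{Nonlocal capacity and leaking devices}
\label{sec_model}

Logarithms are in base $2$ and all alphabets are finite. A nonsignaling box (NS-box) is a
conditional probability $P(r,s|a,b)$ such that the marginal of Alice's outcome $r$ does
not depend on Bob's input $b$, and the marginal of Bob's outcome $s$ does not depend on
Alice's input $a$. Only the first condition will be used. The input $b$ takes $M\ge2$
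values. A \emph{table} is a sequence $\bs=(s_1,\dots,s_M)$ containing an outcome for each
input of Bob. Let $\cal V$ be the set of conditional probabilities $\rho(r,\bs|a)$ such that
\begin{equation}
\label{hv}
\sum_{\bs:\,s_b=s}\rho(r,\bs|a)=P(r,s|a,b).
\end{equation}
Its elements are called HV-boxes. By Theorem~2 of Ref.~\cite{mw}, the nonlocal capacity of
$P$ is
\begin{equation}
\label{capacity}
{\cal C}=\min_{\rho\in{\cal V}}\max_{\pi} I({\bf S};A),
\end{equation}
where $\pi$ is the distribution of $a$ and $I$ is the mutual information. It vanishes if
and only if $P$ is local. Equation~(\ref{capacity}) can be taken as the definition of
$\cal C$.

The users run $N$ rounds with two devices supplied by an adversary, Eve. Superscripts
label the rounds, and we write $\vec a=(a^1,\dots,a^N)$, and similarly $\vec b$, $\vec r$
and $\vec s$. The inputs can be entered one at a time or all together, according to a
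fixed schedule. We make three assumptions.
\begin{enumerate}
\item The devices and Eve are quantum systems of arbitrary finite dimension, in an
arbitrary joint state. The inputs are chosen independently of this state. Each input is
given only to its own device until all the outcomes are recorded.
\item Until all the outcomes are recorded, Alice's device can emit information only
through $N$ uses of a finite-dimensional quantum channel $\cal N$, at fixed times. The
output of the channel goes to Eve.
\item After its first input, Bob's device emits nothing. It only delivers its outcomes to
Bob.
\end{enumerate}
Eve can send any quantum system to either device at any time. In particular, she can
forward the leakage to Bob's device. At the end, she receives $\vec a$, $\vec b$,
$\vec r$, every other random choice of the users, and Alice's device. Thus, the task is to
produce private randomness from randomness that becomes public. The relevant figure of
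merit of $\cal N$ will be its entanglement-assisted classical capacity
$C_E({\cal N})$~\cite{bsst}, which is the Shannon capacity if $\cal N$ is classical.

We use a protocol of the usual form. The inputs $a^i$ are independent with distribution
$\pi$, and the inputs $b^i$ are independent and uniform. Given a real function
$w(r,s,a,b)$ and a number $t$, Bob accepts if
\begin{equation}
\label{test}
\sum_{i=1}^N w(r^i,s^i,a^i,b^i)\ge Nt.
\end{equation}
In this case, he maps $\vec s$ to a string $Z$ of $\ell=\lfloor\kappa N\rfloor$ bits with
a random two-universal hash function. Let $E'$ denote everything that Eve holds at the
end, and let $\rho^{\rm acc}_{ZE'}$ be the final state restricted to acceptance, with trace
equal to the probability of acceptance. The security error is
\begin{equation}
\epsilon_{\rm sec}\equiv\tfrac12\left\|\rho^{\rm acc}_{ZE'}
-2^{-\ell}\id_Z\otimes\rho^{\rm acc}_{E'}\right\|_1 .
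\end{equation}
We say that $P$ \emph{certifies randomness at rate $\kappa$} if, for some test of this
form, $N$ independent copies of $P$ are rejected with exponentially small probability and
$\epsilon_{\rm sec}$ is exponentially small in $N$, uniformly over the allowed attacks.

Let $p$ be the probability that Bob accepts and Eve guesses the whole string $\vec s$. The
quantum leftover hash lemma~\cite{renner,tssr}, with the identification of the min-entropy
as a guessing probability~\cite{krs}, states that
\begin{equation}
\label{hash}
\epsilon_{\rm sec}\le\sqrt{2^{\ell}p},
\end{equation}
where $p$ is evaluated for Eve's best measurement. Our task is to bound $p$.

\section{Nonlocal capacity as a security threshold}

We first choose the test. Inputs with $\pi(a)=0$ are never used and are removed from the
alphabet.

\medskip\noindent
{\bf Definition 1.} Given a real function $w(r,s,a,b)$, let
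\begin{equation}
\label{phi}
\phi_w(a,\bs)\equiv\max_r\frac1M\sum_{b}w(r,s_b,a,b).
\end{equation}
The pair $(\pi,w)$ is a \emph{witness} if, for every table $\bs$,
\begin{equation}
\label{witness}
\sum_a\pi(a)\,2^{\phi_w(a,\bs)}\le1 .
\end{equation}
Its value on a box $P$ is the expected score
\begin{equation}
\langle w\rangle_P\equiv\sum_{r,s,a,b}\frac{\pi(a)}{M}P(r,s|a,b)\,w(r,s,a,b).
\end{equation}

\medskip\noindent
{\bf Lemma 1.} The supremum of $\langle w\rangle_P$ over the witnesses is $\cal C$. It is
attained if all the probabilities $P(r,s|a,b)$ are positive.

\medskip
This is a form of the duality developed in Refs.~\cite{mw-lower,mw-opt} for channels and
in Ref.~\cite{schwarz} for boxes. A proof is included in Appendix~\ref{app_dual}.

Next, we describe an attack in a way that does not refer to the schedule. As Bob's device
emits nothing, it can store the incoming systems and postpone its operations without
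affecting anything outside. Let $B$ be its content before these operations, and let $E$ be
the rest of the world, including Alice's device after it has produced $\vec r$. Then, every
attack has the following form.

\medskip\noindent
{\bf Definition 2.} A \emph{strategy} consists of positive operators $\rho_x$ on $BE$,
labeled by $x=(\vec a,\vec r)$, with $\sum_{\vec r}\Tr\rho_{x}=1$ for every $\vec a$, a
POVM $\{\Lambda^{\vec b}_{\vec s}\}_{\vec s}$ on $B$ for each $\vec b$, and a POVM
$\{\Gamma^{x\vec b}_{\vec s}\}_{\vec s}$ on $E$ for each $x$ and $\vec b$.

\medskip
Let $\cal A$ be the set of triples $(x,\vec b,\vec s)$ that pass the test~(\ref{test}), and
let $\pi(\vec a)\equiv\prod_i\pi(a^i)$. We have
\begin{equation}
\label{def_p}
p=\sum_{(x,\vec b,\vec s)\in{\cal A}}\frac{\pi(\vec a)}{M^N}
\Tr\left[\rho_x\,\Lambda^{\vec b}_{\vec s}\otimes\Gamma^{x\vec b}_{\vec s}\right].
\end{equation}

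The only restriction that we need on a strategy concerns the information about $\vec a$
contained in $B$. For $1<\alpha\le\infty$, let $\alpha'\equiv\alpha/(\alpha-1)$, with
$\alpha'=1$ for $\alpha=\infty$, and let $\nu\equiv-1/(2\alpha')$. The sandwiched R\'enyi
divergence~\cite{muller,wwy} is
\begin{equation}
D_\alpha(\rho\|\sigma)\equiv\alpha'\log\|\sigma^\nu\rho\,\sigma^\nu\|_\alpha
\end{equation}
if the support of $\rho$ is contained in that of $\sigma$, and it is infinite otherwise.
Powers are taken on the support. The divergence satisfies the data-processing
inequality~\cite{beigi,frank-lieb}. For a two-outcome measurement $\{T,\id-T\}$, this
implies that
\begin{equation}
\label{hyp}
(\Tr\rho T)^{\alpha'}\le2^{D_\alpha(\rho\|\sigma)}\Tr\sigma T.
\end{equation}
Let $\rho_{AB}\equiv\sum_{x}\pi(\vec a)|\vec a\rangle\langle\vec a|\otimes\Tr_E\rho_x$. We
define the \emph{leakage} of the strategy as
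\begin{equation}
\label{leak}
L_\alpha\equiv\min_{\sigma_B}D_\alpha(\rho_{AB}\|\rho_A\otimes\sigma_B).
\end{equation}
The outcomes $\vec r$ are summed over in $\rho_{AB}$, so that $L_\alpha=0$ for entangled
devices that do not communicate.

\medskip\noindent
{\bf Lemma 2.} For every $c>C_E({\cal N})$ there is an $\alpha>1$, depending only on $c$
and $\cal N$, such that $L_\alpha\le cN$ for every attack satisfying Assumptions~1--3. If
the uses of $\cal N$ are replaced by $n_c$ noiseless bits and $n_q$ noiseless qubits, then
$L_\infty\le n_c+2n_q$.

\medskip
This follows from known results on channels with feedback~\cite{gupta,cooney}, as shown
in Appendix~\ref{app_channel}.

Let us come to the central step. Imagine that Bob's device is interrogated $k$ times in
succession, with independent uniform strings $\vec b(1),\dots,\vec b(k)$, and that it gives
the answers $\vec s(1),\dots,\vec s(k)$. We will show that all the answers pass the test
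with a probability not smaller than a power of $p/4$. This alone would not produce good
tables. Indeed, the $j$th answer adds a new entry to a table only in the rounds in which
its question has not been asked before, and the device could score badly precisely there.
The next lemma excludes this behavior. It allows us to impose any further condition that a
\emph{fixed} answer satisfies for almost all the choices of the earlier questions.

\medskip\noindent
{\bf Lemma 3.} Consider a strategy with $p>0$. For $j=1,\dots,k$, let ${\cal G}_j$ be a set
of tuples $(x,\vec b(1),\dots,\vec b(j),\vec s)$ such that $(x,\vec b(j),\vec s)\in\cal A$.
Suppose that, for each fixed $(x,\vec b(j),\vec s)\in\cal A$, the tuple is outside
${\cal G}_j$ with probability at most $\delta_j^2$ over $\vec b(1),\dots,\vec b(j-1)$. Then
there is a POVM on $B$, independent of $x$, that returns either a failure symbol or a
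sequence $\vec b(1),\vec s(1),\dots,\vec b(k),\vec s(k)$ and has the following property.
The probability $q$ that it returns a sequence with
$(x,\vec b(1),\dots,\vec b(j),\vec s(j))\in{\cal G}_j$ for every $j$ satisfies
\begin{equation}
\label{rewind}
\sqrt{\frac p2}\le\left(\frac2p\right)^{k}\sqrt q
+\sum_{j=1}^k\left(\frac2p\right)^{j}\delta_j .
\end{equation}

\noindent
{\it Proof.} By enlarging $E$, we can write $\rho_x=|\psi_x\rangle\langle\psi_x|$. We work
in the direct sum over $x$ of copies of the Hilbert space of $BE$, which contains the unit
vector $\Psi\equiv\bigoplus_x\sqrt{\pi(\vec a)}\,\psi_x$. Let
\begin{equation}
\label{def_W}
W(\vec b)\equiv\bigoplus_x\sum_{\vec s:\,(x,\vec b,\vec s)\in{\cal A}}
\Lambda^{\vec b}_{\vec s}\otimes\Gamma^{x\vec b}_{\vec s}.
\end{equation}
Since $0\le\Gamma^{x\vec b}_{\vec s}\le\id$, this operator and all its partial sums lie
between $0$ and $\id$. Its average $W$ over $\vec b$ satisfies
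$\langle\Psi|W|\Psi\rangle=p$. Let $\Pi$ project onto the eigenspaces of $W$ with
eigenvalue at least $p/2$. Then $p\le\|\Pi\Psi\|^2+p/2$, so that
$\|\Pi\Psi\|\ge\sqrt{p/2}$. For $j=0,\dots,k$, we define
\begin{equation}
\chi_j\equiv W^{-j}\,\Pi\Psi/\|\Pi\Psi\| .
\end{equation}
These vectors do not depend on the questions. They satisfy $\|\chi_j\|\le(2/p)^j$ and
$W\chi_j=\chi_{j-1}$.

Let us split $W(\vec b(j))=V_j+U_j$, where $V_j$ contains the terms of Eq.~(\ref{def_W})
whose tuple is in ${\cal G}_j$. Both parts depend on the first $j$ questions. We denote by
$\Ex$ the average over all the questions. Each term of Eq.~(\ref{def_W}) is positive and
belongs to $U_j$ with probability at most $\delta_j^2$. Hence,
\begin{equation}
\label{bad}
\Ex\,U_j^2\le\Ex\,U_j\le\delta_j^2W\le\delta_j^2\id .
\end{equation}
Let $\Psi_j\equiv V_j\cdots V_1\Psi$ and $m_j\equiv\Ex\langle\chi_j|\Psi_j\rangle$. We have
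$\|\Psi_j\|\le1$ and $m_0=\|\Pi\Psi\|$. As $\Psi_{j-1}$ is independent of $\vec b(j)$,
\begin{align}
m_{j-1}&=\Ex\langle\chi_j|W(\vec b(j))|\Psi_{j-1}\rangle\nonumber\\
&=m_j+\Ex\langle\chi_j|U_j|\Psi_{j-1}\rangle .
\end{align}
The modulus of the last term is at most $(\Ex\|U_j\chi_j\|^2)^{1/2}$, which is at most
$\delta_j\|\chi_j\|$ by Ineq.~(\ref{bad}). Summing over $j$, we obtain
\begin{equation}
\label{telescope}
\sqrt{p/2}\le|m_k|+\sum_{j=1}^k(2/p)^j\delta_j .
\end{equation}

It remains to bound $m_k$. For fixed questions and a sequence of answers
$y=(\vec s(1),\dots,\vec s(k))$, let
\begin{equation}
K_y\equiv\Lambda^{\vec b(k)}_{\vec s(k)}\cdots\Lambda^{\vec b(1)}_{\vec s(1)},\qquad
J_{xy}\equiv\Gamma^{x\vec b(k)}_{\vec s(k)}\cdots\Gamma^{x\vec b(1)}_{\vec s(1)} .
\end{equation}
The squares of the elements of a POVM sum to at most $\id$. Applying this fact $k$ times,
starting from the innermost factors, we get
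\begin{equation}
\label{subnorm}
\sum_yK_y^\dagger K_y\le\id,\qquad\sum_yJ_{xy}J_{xy}^\dagger\le\id .
\end{equation}
The POVM in the statement draws the questions uniformly and measures
$\{K_y^\dagger K_y\}_y$, completed by a failure outcome. Let $\sum'$ denote the sum over
the pairs $(x,y)$ that satisfy all the $k$ conditions, and let a superscript $x$ select a
component of the direct sum. Then $q=\Ex\sum'\|(K_y\otimes\id)\Psi^x\|^2$, and
\begin{equation}
m_k=\Ex\,{\sum}'\big\langle(\id\otimes J_{xy}^\dagger)\chi_k^x\,\big|\,
(K_y\otimes\id)\Psi^x\big\rangle .
\end{equation}
The Cauchy-Schwarz inequality and the second of Ineqs.~(\ref{subnorm}) give
$|m_k|\le\|\chi_k\|\sqrt q$. Together with Ineq.~(\ref{telescope}), this proves the lemma.
$\square$

\medskip
Note that Eve's measurements, which depend on Alice's data, do not appear in the
POVM. We can now bound the guessing probability for any number of rounds.

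\medskip\noindent
{\bf Theorem 1.} Let $(\pi,w)$ be a witness, let $1<\alpha\le\infty$, and let
$\Delta\equiv\max\{\alpha',\,\max w-\min w\}$. For every $N$, every $t>c\ge0$ and every
strategy with $L_\alpha\le cN$, the probability that the test~(\ref{test}) is passed and
Eve guesses $\vec s$ satisfies
\begin{equation}
\label{main_bound}
\log\frac1p\ge\frac{(t-c)^2}{100\,M\Delta^2}\,N-2 .
\end{equation}

\noindent
{\it Proof.} We can assume that $p>0$, which implies $t\le\max w$. By
Ineq.~(\ref{witness}), $\min w\le0$. Thus, $t-c\le\Delta$, and both
\begin{equation}
v\equiv\frac{w-\min w}{\Delta},\qquad\tau\equiv\frac{t-\min w}{\Delta}
\end{equation}
take values in $[0,1]$. Let us define $\varepsilon>0$ by $p/4=2^{-\varepsilon N}$. We have
to prove that
\begin{equation}
\label{goal}
(t-c)/\Delta\le10\sqrt{M\varepsilon}.
\end{equation}
This is obvious for $\varepsilon\ge1$, so we assume that $\varepsilon<1$. The integer
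$k\ge1$ will be chosen at the end.

First, we define the sets ${\cal G}_j$. Let $f^i_j=1$ if $b^i(j)$ differs from all of
$b^i(1),\dots,b^i(j-1)$, and $f^i_j=0$ otherwise. For fixed $\vec b(j)$, the variables
$f_j^1,\dots,f_j^N$ are independent with mean $\mu_j\equiv(1-1/M)^{j-1}$. Let
$\eta_j\equiv\sqrt{2\mu_j(2j+1)\varepsilon}$. A tuple belongs to ${\cal G}_j$ if
$(x,\vec b(j),\vec s)\in\cal A$ and
\begin{equation}
\label{fresh}
Y_j\equiv\sum_if^i_j\,v(r^i,s^i,a^i,b^i(j))\ge N(\mu_j\tau-\eta_j).
\end{equation}
For a fixed triple in $\cal A$, the mean of $Y_j$ over the earlier questions is at least
$N\mu_j\tau$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have for every $\lambda\ge0$ that
\begin{equation}
\Ex\,e^{-\lambda Y_j}\le\exp\left(-\lambda N\mu_j\tau+\lambda^2N\mu_j/2\right).
\end{equation}
Markov's inequality with $\lambda=\eta_j/\mu_j$ shows that Ineq.~(\ref{fresh}) fails with
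probability at most $e^{-(2j+1)\varepsilon N}\le(p/4)^{2j+1}$. It never fails for $j=1$.
Thus, Lemma~3 applies with $\delta_1=0$ and $\delta_j=(p/4)^{j+1/2}$ for $j\ge2$. The sum
in Ineq.~(\ref{rewind}) is at most $\sqrt p/4$, so that
$\sqrt q\ge(p/2)^k\sqrt p/4$. As $k\ge1$, it follows that
\begin{equation}
\label{q_lower}
q\ge(p/4)^{2k+1}=2^{-(2k+1)\varepsilon N}.
\end{equation}

Second, we build a table $\bs^i$ for each round from the outcome of the POVM. We set
$s^i_b\equiv s^i(j)$, where $j$ is the first index with $b^i(j)=b$. If there is no such
index, the entry takes a fixed default value. Suppose that all the $k$ conditions hold.
Each pair $(i,j)$ with $f_j^i=1$ defines a different entry, and $v\ge0$. Therefore,
\begin{equation}
\label{table_score}
\sum_{i,b}v(r^i,s^i_b,a^i,b)\ge N\sum_{j=1}^k(\mu_j\tau-\eta_j).
\end{equation}
We have $\sum_{j=1}^k\mu_j\ge M(1-e^{-k/M})$. Let $g\equiv\sqrt{1-1/M}$. The geometric
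distribution $(1-g)g^{j-1}$ has mean $1/(1-g)\le2M$. By the concavity of the square root,
\begin{align}
\sum_{j\ge1}\eta_j&=\sqrt{2\varepsilon}\sum_{j\ge1}g^{j-1}\sqrt{2j+1}\nonumber\\
&\le2M\sqrt{2\varepsilon(4M+1)}\le6M\sqrt{M\varepsilon},
\end{align}
where we used $M\ge2$. Dividing Ineq.~(\ref{table_score}) by $M$, going back from $v$ to
$w$ and using Eq.~(\ref{phi}), we obtain
\begin{equation}
\label{event}
\sum_i\phi_w(a^i,\bs^i)\ge Nt',
\end{equation}
where $t'\equiv t-\Delta\,(e^{-k/M}+6\sqrt{M\varepsilon})$.

Third, we compare with a device that has no information about $\vec a$. Consider the event
that the POVM does not fail and Ineq.~(\ref{event}) holds. It depends only on $\vec a$ and
on the result of a measurement on $B$, so it defines an operator $0\le T\le\id$ on $AB$.
We have just shown that $\Tr\rho_{AB}T\ge q$. In any product state
$\rho_A\otimes\sigma_B$, the tables are independent of $\vec a$. For fixed tables,
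Ineq.~(\ref{witness}) implies that the mean of $2^{\sum_i\phi_w(a^i,\bs^i)}$ is at most
$1$. Hence, $\Tr(\rho_A\otimes\sigma_B)T\le2^{-Nt'}$ by Markov's inequality. From
Ineq.~(\ref{hyp}) we get $q^{\alpha'}\le2^{N(c-t')}$, and Ineq.~(\ref{q_lower}) gives
$t'-c\le\alpha'(2k+1)\varepsilon$. Since $\alpha'\le\Delta$,
\begin{equation}
\frac{t-c}{\Delta}\le(2k+1)\varepsilon+e^{-k/M}+6\sqrt{M\varepsilon}.
\end{equation}

Finally, we take $k=\lceil\frac12\sqrt{M/\varepsilon}\,\rceil$. Then
\begin{align}
(2k+1)\varepsilon&\le\sqrt{M\varepsilon}+3\varepsilon
\le(1+3/\sqrt2)\sqrt{M\varepsilon},\nonumber\\
e^{-k/M}&\le M/(ek)\le(2/e)\sqrt{M\varepsilon}.
\end{align}
As $7+3/\sqrt2+2/e<10$, Ineq.~(\ref{goal}) follows. $\square$

\medskip
The bound does not depend on the dimension of the devices, and it does not refer to the
origin of the leakage. For example, it also applies if Bob's device is correlated with the
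source of Alice's inputs from the beginning, as in the models of
Refs.~\cite{barrett-gisin,hall} with one-sided measurement dependence. Combining it with
the classical simulations of Ref.~\cite{mw}, we obtain the main result.

\medskip\noindent
{\bf Theorem 2.} Let $P$ be a finite NS-box with nonlocal capacity $\cal C$. Under
Assumptions~1--3, the following statements hold.
\begin{enumerate}
\item[(i)] If $C_E({\cal N})<{\cal C}$, then $P$ certifies randomness at a positive rate,
for any schedule.
\item[(ii)] There is a classical channel with capacity $\cal C$ such that, using it once
between the inputs and the outcomes of each round, the devices reproduce independent
copies of $P$ exactly and Eve can compute all the outcomes.
\item[(iii)] Let $\cal N$ be any channel with $C_E({\cal N})>{\cal C}$. Suppose that it is
used after Alice's device has received all its inputs and before any outcome is due. Then
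the devices can reproduce $N$ copies of $P$ with a total variation error that vanishes for
$N\to\infty$, uniformly in the inputs, while Eve can compute all the outcomes.
\end{enumerate}
Statements (i) and (iii) also hold for a total leakage of $cN$ noiseless classical bits,
with $c$ in place of $C_E({\cal N})$. In this case, if all the probabilities of $P$ are
positive and $c<\cal C$, the rate in (i) can be taken equal to $K({\cal C}-c)^2$, where
$K>0$ depends only on $P$.

\medskip\noindent
{\it Proof.} (i) Let us choose $c$ and $t$ with $C_E({\cal N})<c<t<{\cal C}$. Lemma~1
provides a witness with $\langle w\rangle_P>t$. By Hoeffding's inequality, independent
copies of $P$ fail the test with exponentially small probability. Lemma~2 provides an
$\alpha$ such that $L_\alpha\le cN$ for every attack. By Theorem~1 and Ineq.~(\ref{hash}),
the security error is exponentially small for every
\begin{equation}
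\label{rate}
\kappa<\frac{(t-c)^2}{100\,M\Delta^2}.
\end{equation}
For noiseless bits we take $\alpha=\infty$. If all the probabilities of $P$ are positive,
we use a fixed witness of value $\cal C$ and $t=({\cal C}+c)/2$. Then $\Delta$ does not
depend on $c$, and the last statement follows.

(ii) Let $\rho(r,\bs|a)$ attain the minimum in Eq.~(\ref{capacity}), and let $\cal N$ be
the channel $\rho(\bs|a)$. In each round, Alice's device feeds $a$ into the channel. Eve
receives $\bs$ and sends it to both devices. Bob's device gives $s_b$. Alice's device
draws $r$ from $\rho(r|a,\bs)$, using random numbers supplied by Eve. By Eq.~(\ref{hv}),
the outcomes have distribution $P$. This is essentially the master protocol of
Ref.~\cite{mw}.

(iii) Let ${\cal C}<R<C_E({\cal N})$. We use two theorems of Ref.~\cite{bsst}. By the
reverse Shannon theorem, $N$ uses of the channel $\rho(\bs|a)$ can be simulated with shared
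randomness and a message of $RN$ bits, with an error that vanishes uniformly in the input.
The simulated tables are a function of the message and the shared randomness. By the
entanglement-assisted coding theorem, Alice's device can send this message to Eve through
$N$ uses of $\cal N$ with vanishing error. The second step is unnecessary for noiseless
bits. Eve passes the tables to Bob's device, and the outcomes are produced as in (ii).
$\square$

\medskip
In cases (ii) and (iii), Eve eventually knows all the data of the users. Thus, no protocol
with such a schedule can accept $P$ with high probability and produce even one secret bit,
whatever test and processing it uses. In case (i), the protocol tolerates noise, since it
accepts every box on which the witness has a value larger than $t$.

Statement (i) is a property of quantum theory, and it fails for devices that are only
nonsignaling. Let $a$ be a string of $M$ bits, and let $P$ give uniform bits with
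$r\oplus s=a_b$. In any HV-box, the table is $a$ or its complement, so that
${\cal C}\ge M-1$. Suppose that the devices contain a copy of this box, with outcomes $r_0$
and $s_0$, and that Alice's device holds a random bit $z$ known to Eve. If it leaks the
single bit $r_0\oplus z$, the devices can give the outcomes $z$ and
$s_0\oplus r_0\oplus z=a_b\oplus z$. These have distribution $P$ and Eve can compute them.

\section{Two-way leakage and prepare-and-measure devices}

Assumption~3 can be relaxed by the argument of guessing the communication, which is used
in Ref.~\cite{jain-kundu}. Here, only the bits that leave Bob's device have to be guessed.

\medskip\noindent
{\bf Corollary 1.} Let $c$ and $\alpha$ be as given by Lemma~2 for the leakage of Alice's
device, and let $(\pi,w)$ be a witness with $\langle w\rangle_P>t>c$. Suppose that Bob's
device can also emit $c'N$ classical bits at fixed times after its first input. Then
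Ineq.~(\ref{main_bound}) holds with $c'N$ subtracted from its right-hand side. In
particular, $P$ certifies randomness at a positive rate if
\begin{equation}
\label{backward}
c'<\frac{(t-c)^2}{100\,M\Delta^2}.
\end{equation}

\noindent
{\it Proof.} Let us modify the attack by discarding each bit emitted by Bob's device and
letting Eve replace it with a fresh uniform bit. The new attack satisfies Assumption~3 and
makes the same use of Alice's side channel. Each replacement is correct with probability
$1/2$, independently of the past. Conditioned on all of them being correct, the two
attacks have the same statistics. Thus, the new attack succeeds with probability at least
$2^{-c'N}p$, and Theorem~1 applies to it. $\square$

\medskip
A process of preparation and measurement is described by a conditional probability
$P(s|a;b)$, called a C-box in Ref.~\cite{mw}. It can be regarded as a box in which $r$ takes
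a single value. Equation~(\ref{capacity}) then gives the asymptotic communication
complexity ${\cal C}_{ch}$ of the C-box~\cite{mpw}. We have never used the nonsignaling
condition from Alice to Bob, so our results apply, provided that the intended message is
counted as leakage. Bounds on the information carried by a message have recently been used
for key distribution in Ref.~\cite{mishra}. In the next statement, only the total size of
the messages is bounded, and the devices can prepare and measure them jointly.

\medskip\noindent
{\bf Corollary 2.} Let Assumptions~1 and~3 hold, and let the sender emit at most $cN$ qubits
in total. A finite C-box certifies randomness at a positive rate if $2c<{\cal C}_{ch}$, even
with unlimited prior entanglement. If the sender shares only classical randomness with the
rest of the world and receives no messages, the condition $c<{\cal C}_{ch}$ is sufficient.

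\medskip\noindent
{\it Proof.} In the first case, $L_\infty\le2cN$ by Lemma~2. In the second case, for each
value of the shared randomness, the emitted qubits are uncorrelated with the other systems
outside the sender. Their state is bounded by the identity, which is at most $2^{cN}$ times
the maximally mixed state. Hence, $L_\infty\le cN$ by data processing. In both cases, we
conclude as in Theorem~2(i). $\square$

\medskip
The second condition is met by qubits. Indeed, for states and measurements with Bloch
vectors evenly spaced in a plane, ${\cal C}_{ch}$ tends to $1+\log(\pi/e)\simeq1.209$ as
their number grows~\cite{mpw} (here $\pi=3.14\ldots$). An example for the first condition
is given below.

\section{Examples}

Let us first consider the CHSH test~\cite{chsh}. All the variables are bits, and a round
is won if $r\oplus s=ab$. For $0<\theta<1/2$, let $P_\theta$ be the box in which $r$ is
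uniform and, independently, the round is lost with probability $\theta/2$ for every pair of
inputs. Its CHSH value is $S=4(1-\theta)$. Its nonlocal capacity is
\begin{equation}
\label{chsh_cap}
{\cal C}=1-h(\theta)=1-h(S/4),
\end{equation}
where $h$ is the binary entropy. This quantity is known from the study of classical
models~\cite{roland,hall}. Let us verify Eq.~(\ref{chsh_cap}) and identify the test.

We take $\pi$ uniform and set $w=\log[2(1-\theta)]$ for a won round and
$w=\log[2\theta^2/(1-\theta)]$ for a lost one. If $a=s_0\oplus s_1$, a suitable $r$ wins
for both values of $b$, and $2^{\phi_w}=2(1-\theta)$. Otherwise, every $r$ wins for exactly
one value of $b$, and $2^{\phi_w}=2\theta$. Thus, we have a witness, and its value on
$P_\theta$ is $1-h(\theta)$. Conversely, let $z$ be $a$ flipped with probability $\theta$,
let $s_0$ and $\beta$ be uniform bits, and set
\begin{equation}
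\label{chsh_hv}
s_b=s_0\oplus zb,\qquad r=s_\beta\oplus a\beta .
\end{equation}
Then $r\oplus s_b\oplus ab=(z\oplus a)(b\oplus\beta)$. This defines a HV-box for $P_\theta$
whose channel $a\rightarrow\bs$ has capacity $1-h(\theta)$.

The witness only counts the rounds that are won. Therefore, the ordinary CHSH test with
acceptance value $S\in(2,4)$ is secure for every one-way leakage rate below $1-h(S/4)$. For
a Werner state with visibility $\gamma>1/\sqrt2$ and the standard settings, the threshold
is $1-h(\gamma/\sqrt2)$, which is about $0.128$ bits per round for $\gamma=1$. More settings
give a larger tolerance with the same state. By the result of Ref.~\cite{mpw} quoted above
and Corollary~2 of Ref.~\cite{mw}, planar measurements on a maximally entangled pair of
qubits give thresholds approaching $0.2088$ bits.

The CHSH box also shows that the quadratic dependence in Ineq.~(\ref{backward}) is of the
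right order. Suppose that both devices receive all their inputs before they communicate
and before any outcome is due. Following the idea of the two-sided model of Hall and
Branciard~\cite{hall}, we modify Eq.~(\ref{chsh_hv}). For a small $\xi>0$, let $\beta$ be $b$
flipped with probability $1/2-\xi$, and let $z$ be $a$ flipped with probability
$\theta'=\theta/(1-2\xi)$. A round is still lost with probability $\theta/2$, so the box is
again $P_\theta$. By the reverse Shannon theorem, the devices can produce $z$ and $\beta$,
with vanishing error and randomness known to Eve, at any rates larger than
\begin{equation}
c=1-h(\theta'),\qquad c'=1-h(1/2-\xi).
\end{equation}
For fixed $\theta$ and $\xi\to0$, we have ${\cal C}-c=\Theta(\xi)$ and $c'=\Theta(\xi^2)$.
Together with Corollary~1, this shows that, for this schedule and noiseless bits, the
largest tolerable leakage rate from Bob's device is $\Theta[({\cal C}-c)^2]$ as $c$
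approaches $\cal C$ from below. In view of the proof of Corollary~1, the exponent $2$ in
Theorem~1 cannot be lowered either.

Finally, the threshold can be much larger than the output. Let us take the box of
Brassard, Cleve and Tapp~\cite{bct}, which is obtained from $n$ ebits. Let $d=2^n$. The
inputs are vectors $a,b\in\{\pm1\}^d$, with components labeled by $y\in\{0,1\}^n$, the
outcomes are strings of $n$ bits, and
\begin{equation}
P(r,s|a,b)=\frac1{d^3}\Big|\sum_ya_yb_y(-1)^{y\cdot(r\oplus s)}\Big|^2 .
\end{equation}
The outcomes are equal if $a=b$ and different if $a$ and $b$ are orthogonal. Thus, a table
that can occur for the input $a$ in a HV-box satisfies $s_b\ne s_a$ for every $b$
orthogonal to $a$. The inputs compatible with a given table split into $d$ classes,
according to the value of $s_a$, and no class contains two orthogonal vectors. By a
theorem of Frankl and R\"odl~\cite{frankl}, there is a constant $\zeta>0$ such that any
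subset of $\{\pm1\}^d$ without orthogonal pairs has at most $2^{(1-\zeta)d}$ elements, for
all large $d$ divisible by $4$. Taking $a$ uniform, we obtain
\begin{equation}
{\cal C}\ge\zeta\,2^n-n
\end{equation}
for large $n$. By Theorem~2, devices that produce $n$ bits per round certify randomness
even if one of them leaks a number of bits per round that is exponential in $n$. This
regime cannot be reached by deducting the leakage from the entropy of the outcomes. The
rate guaranteed by Ineq.~(\ref{rate}) is positive, although it is very small because
$M=2^d$. The associated C-box is implemented with $n$ qubits and satisfies
${\cal C}_{ch}\ge{\cal C}$ by Corollary~1 of Ref.~\cite{mw}. Thus, it meets the first
condition of our Corollary~2 for large $n$.

\section{Conclusions}

We have shown that the nonlocal capacity of a finite box is the exact threshold of one-way
leakage for device-independent randomness generation against quantum adversaries. Every
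side channel of smaller entanglement-assisted capacity leaves a positive rate of secret
bits, and a suitable channel of equal capacity leaves none. Thus, a quantity that was
defined as the cost of a classical simulation also measures what the correlations achieve
in a cryptographic task. The convex problem of Ref.~\cite{mw} computes the threshold, and
its dual provides the Bell tests that approach it.

Some questions remain open. We have not determined the optimal rate of secret bits below
the threshold, and the constant in Theorem~1 is not optimized. For leakage in both
directions, we have only given a sufficient condition, whose order is tight near the
one-way threshold for CHSH boxes. Finally, our protocol produces bits that are known to
Bob alone, and the leakage threshold for key distribution may be different.

\appendix

\section{Proof of Lemma 1}
\label{app_dual}

Let $(\pi,w)$ be a witness and $\rho\in\cal V$. Under the joint distribution
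$\pi(a)\rho(r,\bs|a)$, we have $\langle w\rangle_P\le\Ex\,\phi_w$. Jensen's inequality and
Ineq.~(\ref{witness}) give
\begin{equation}
\Ex\,\phi_w-I({\bf S};A)=\Ex\log\frac{\pi(a)2^{\phi_w(a,\bs)}}{\rho(a|\bs)}\le0 .
\end{equation}
Taking $\rho$ optimal in Eq.~(\ref{capacity}), we obtain $\langle w\rangle_P\le\cal C$.

Let us prove the converse. The mutual information is continuous, convex in $\rho$ and
concave in $\pi$. By the minimax theorem, there is a $\pi$ such that
${\cal C}=\min_{\rho\in{\cal V}}I({\bf S};A)$. We fix this $\pi$. The constraints~(\ref{hv})
for different $a$ are independent, so the inputs with $\pi(a)=0$ can be removed.

Any conditional probability $\rho(r,\bs|a)$ defines a box $Q_\rho$ through the left-hand
side of Eq.~(\ref{hv}). These boxes form the polytope $\cal Q$ of all $Q(r,s|a,b)$ whose
marginal on $r$ does not depend on $b$. Indeed, such a $Q$ is obtained from
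$\rho=Q(r|a)\prod_bQ(s_b|r,a,b)$. On $\cal Q$, let
\begin{equation}
f(Q)\equiv\min_{\rho:\,Q_\rho=Q}I({\bf S};A).
\end{equation}
This function is finite and convex, and it is lower semicontinuous by compactness. Hence,
it is the supremum of its affine minorants, and one of them touches it at any given point
of the relative interior of $\cal Q$. A box with positive entries is such a point. Since
the boxes are normalized, every affine function on $\cal Q$ has the form
$\langle u\rangle_Q$ for some real function $u(r,s,a,b)$. Thus, we can choose $u$ such that
$\langle u\rangle_Q\le f(Q)$ on $\cal Q$ and $\langle u\rangle_P$ is arbitrarily close to
$f(P)=\cal C$, or equal to it if $P$ has positive entries.

It remains to turn $u$ into a witness without decreasing its value. For a distribution
$q$ over the tables, let
\begin{equation}
Z_q(a)\equiv\sum_{\bs}q(\bs)2^{\phi_u(a,\bs)},
\end{equation}
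and let $q$ maximize $F\equiv\sum_a\pi(a)\log Z_q(a)$. The derivative of $F$ along the
segment from $q$ to the point mass on $\bs$ is not positive. This means that
\begin{equation}
\sum_a\pi(a)\frac{2^{\phi_u(a,\bs)}}{Z_q(a)}\le1
\end{equation}
for every $\bs$. Therefore, $w\equiv u-\log Z_q(a)$ defines a witness, with value
$\langle u\rangle_P-F$. Let us show that $F\le0$. We take
$\rho(\bs|a)\equiv q(\bs)2^{\phi_u(a,\bs)}/Z_q(a)$, and we let $r$ attain the maximum in
$\phi_u(a,\bs)$. Then
\begin{align}
\langle u\rangle_{Q_\rho}&=\Ex\,\phi_u=\Ex\log\frac{\rho(\bs|a)}{q(\bs)}+F\nonumber\\
&\ge I({\bf S};A)+F\ge f(Q_\rho)+F .
\end{align}
As $\langle u\rangle_{Q_\rho}\le f(Q_\rho)$, we have $F\le0$. $\square$

\section{Proof of Lemma 2}
\label{app_channel}

Let $X$ be the input system of $\cal N$, and let
\begin{equation}
\label{renyi_cap}
I_\alpha({\cal N})\equiv\min_{\sigma_0}\sup_{\omega_{RX}}
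D_\alpha\big({\cal N}(\omega_{RX})\,\|\,\omega_R\otimes\sigma_0\big),
\end{equation}
where $R$ is an arbitrary reference system and $\sigma_0$ is a state of the output. It is
known that $I_\alpha({\cal N})\to C_E({\cal N})$ for $\alpha\to1^+$~\cite{gupta,cooney}. We
choose $\alpha>1$ with $I_\alpha({\cal N})\le c$ and an optimal $\sigma_0$. The following
argument is that of Ref.~\cite{cooney}.

Let $A$ be a classical copy of $\vec a$, and let $O$ consist of Eve's systems and Bob's
device, whose operations on its inputs are postponed. We show by induction that, after $m$
uses of the channel, there is a state $\sigma_O$ such that
\begin{equation}
\label{induction}
D_\alpha(\rho_{AO}\|\rho_A\otimes\sigma_O)\le mc .
\end{equation}
This holds initially by Assumption~1. Operations inside Alice's device, including the
entry of the inputs and the recording of the outcomes, do not change $\rho_{AO}$.
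Operations on $O$ and transfers from $O$ to Alice's device preserve
Ineq.~(\ref{induction}) by data processing.

Let us consider a use of the channel. We write $R=AO$ and
$\sigma_R=\rho_A\otimes\sigma_O$, and we denote by $\rho_{RX}$ the state before the use. Let
$Y\equiv\sigma_R^\nu\rho_{RX}\sigma_R^\nu$, $Y_R\equiv\Tr_XY$ and
$y\equiv\|Y_R\|_\alpha$. We define
\begin{equation}
\omega_R\equiv(Y_R/y)^\alpha,\qquad
\omega_{RX}\equiv\omega_R^{-\nu}\,(Y/y)\,\omega_R^{-\nu}.
\end{equation}
As $1-2\alpha\nu=\alpha$, the operator $\omega_{RX}$ is a state with marginal $\omega_R$.
Furthermore, $Y=y\,\omega_R^\nu\omega_{RX}\omega_R^\nu$. The channel commutes with the
multiplication by operators on $R$, so that
\begin{multline}
(\sigma_R\otimes\sigma_0)^\nu{\cal N}(\rho_{RX})(\sigma_R\otimes\sigma_0)^\nu\\
=y\,(\omega_R\otimes\sigma_0)^\nu{\cal N}(\omega_{RX})(\omega_R\otimes\sigma_0)^\nu .
\end{multline}
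Taking the norms and using $\alpha'\log y=D_\alpha(\rho_R\|\sigma_R)$, we obtain
\begin{equation}
D_\alpha\big({\cal N}(\rho_{RX})\|\sigma_R\otimes\sigma_0\big)
\le D_\alpha(\rho_R\|\sigma_R)+c .
\end{equation}
This is Ineq.~(\ref{induction}) for $m+1$, with the state $\sigma_O\otimes\sigma_0$. When
Bob's device gives its last outcome, the channel has been used at most $N$ times. Tracing
out all of $O$ except $B$, we get $L_\alpha\le cN$.

For noiseless messages and $\alpha=\infty$, the induction is the same. If $X$ is a classical
bit, then $\rho_{RX}\le2\,\rho_R\otimes(\id/2)$. If $X$ is a qubit, then
$\rho_{RX}\le4\,\rho_R\otimes(\id/2)$, because $\rho_R\otimes(\id/2)$ is the average of the
four conjugates of $\rho_{RX}$ by the Pauli operators on $X$, including the identity. Thus,
$D_\infty$ increases by at most $1$ for each bit and $2$ for each qubit. $\square$

\end{document}
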